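# Convex Constrained Monotone Equations without the Solvability Assumption: Convergence to a Least-Residual Point and Tight Evaluation Bounds in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for derivative-free projection methods assume that the monotone map $V$ has a zero in the closed convex set $A\subset\mathbb R^n$. We remove this assumption. For $n\ge2$ and every continuous monotone $V$, we construct a derivative-free method whose iterates converge to a global minimizer of $\|V\|$ over $A$ whenever one exists. We also determine the price of inconsistency. Suppose that $V$ is $L$-Lipschitz, $A$ lies within distance $R$ of a given feasible point, $L$ and $R$ are known, and the least residual is at most $\delta\le LR/4$. In each fixed dimension, coming within $\varepsilon\le LR/64$ of the least residual takes
$$\Theta\Big(\log(LR/\varepsilon)+(\delta LR/\varepsilon^2)^{(n-1)/2}\Big)$$
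evaluations of $V$ in the worst case. The upper bound is deterministic and does not need $\delta$, and the lower bound holds for randomized methods. Both extend to Hölder maps. As $n$ grows, the evaluation count changes from polynomial to exponential at accuracies of order $\sqrt{\delta LR}$.

**Keywords:** derivative-free method; nonlinear monotone equations; inconsistent constraints; least residual; evaluation complexity

**MSC:** 90C30; 90C56; 90C60

## 1. Preliminaries and Motivation

Let $n\ge2$ and let $A\subset\mathbb R^n$ be nonempty, closed and convex. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball and $P_A$ for the projection onto $A$. A map $V:\mathbb R^n\to\mathbb R^n$ is monotone if
$$(V(x)-V(y))^T(x-y)\ge0\quad\text{for all }x,y. \tag{1}$$
It is Hölder continuous with constant $L>0$ and exponent $\nu\in(0,1]$ if
$$\|V(x)-V(y)\|\le L\|x-y\|^\nu\quad\text{for all }x,y, \tag{2}$$
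and Lipschitz continuous if $\nu=1$. We study the system
$$V(x)=0,\qquad x\in A. \tag{3}$$
An arbitrarily small error in the data can make (3) unsolvable. The natural goal is then to attain the *least residual*
$$\delta_*=\inf_{x\in A}\|V(x)\|. \tag{4}$$
When (3) is solvable, its solutions are exactly the minimizers in (4).

Many derivative-free methods for (3) use the hyperplane projection step of Solodov and Svaiter [1]. Awwal et al. [2] combined this step with a symmetric rank-one direction. Their main theorem states that the resulting method, DFSR1, converges to a solution if $V$ is monotone and Lipschitz and (3) is solvable. For related methods the Lipschitz assumption is known to be unnecessary; see Zhao, Jin and Yao [3] and Hamiss, Alshahrani and Syed [4]. Those results still assume solvability.

Cutting-plane methods give bounds that are polynomial in $n$ and $\log(1/\varepsilon)$ for monotone variational inequalities [5] and, more recently, under the Minty condition [6,7]. However, a solution of the variational inequality on $A$ need not minimize $\|V\|$. There is also a theory of inconsistent fixed point problems and monotone inclusions [8–10]. It relies on the convexity of the closed range of a maximal monotone operator, whereas $V(A)$ need not be convex. Methods that decrease a merit function guarantee only approximate stationarity in general [11]. Lipschitz global optimization [12,13] does apply to (4) on a set of radius $R$, but its bound $(LR/\varepsilon)^n$ gains nothing from monotonicity or from a small $\delta_*$.

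To our knowledge, the evaluation complexity of (4) for monotone maps has not been determined before. Our contributions are the following.

1. We give a method that needs neither solvability nor Lipschitz continuity. For continuous monotone $V$, its whole sequence converges to a minimizer of (4) whenever one exists (Theorem 2).
2. For compact $A$, the underlying algorithm returns a feasible point and a certified lower bound on $\delta_*$. Its evaluation count adapts to the unknown $\delta_*$ (Theorem 1).
3. For Hölder maps with $\delta_*\le LR^\nu/4$ and $\varepsilon\le LR^\nu/64$, this count is optimal up to a factor depending only on $n$ and $\nu$, when $L$, $\nu$ and $R$ are known (Corollary 1 and Theorem 3).
4. For Lipschitz maps, DFSR1 with a modified line search reaches a residual of order $\delta_*+\sqrt{\delta_*LR}$ with $O(n)$ storage. For $\delta_*\le LR/4$, improving on this order takes exponentially many evaluations in the worst case (Section 4).

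The upper bound rests on two ideas. First, a point with a prescribed residual is a zero of some member of an $(n-1)$-parameter family of monotone maps, and an error in the parameter has only a quadratic effect. Second, a localization set for one member can be reused for a nearby member, at a cost that does not depend on the accuracy.

The first idea is inspired by Minty's parametrization [14] and by the approximation of convex bodies through a net on an enclosing sphere, due to Dudley [15] and Bronshtein and Ivanov [16]. The exponent $(n-1)/2$ also occurs there. We use the classical center-of-gravity method (see [13]), with cuts taken at extragradient points [17] as in [6].

Section 2 presents the method and its convergence results. Section 3 proves the lower bounds, Section 4 returns to DFSR1, and Section 5 concludes.

## 2. DFLR Method with Its Convergence Results

The standing assumption is as follows.

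**Assumption 1.** *The map $V:\mathbb R^n\to\mathbb R^n$ is continuous and satisfies (1).*

Until Algorithm 2, we also suppose that $x_0\in A\subset x_0+R\mathbb B$. Fix $\rho\in(0,R]$, and put
$$\Omega=x_0+3R\mathbb B,\qquad S=\{z:\|z-x_0\|=4R\}.$$
For a *level* $\delta\ge0$ and a *pole* $z\in S$, define
$$T_{\delta,z}(x)=V(x)+\delta\,\frac{x-z}{\|x-z\|},\qquad x\in\Omega. \tag{5}$$
At level $0$ this is $V$. If $\hat x\in A$ and $\|V(\hat x)\|=\delta>0$, the ray from $\hat x$ in the direction $V(\hat x)$ meets $S$ at a point $\hat z$, and
$$T_{\delta,\hat z}(\hat x)=0. \tag{6}$$

We next compare two poles. Let $w,y\in\Omega$ and $z,z'\in S$. Write $w-z=ru$ and $y-z'=r'u'$ with unit vectors $u,u'$ and $r,r'\ge R$. Then
$$
\begin{aligned}
(u-u')^T(w-y)&=\tfrac12(r+r')\|u-u'\|^2+(u-u')^T(z-z')\\
&\ge R\|u-u'\|^2-\|u-u'\|\,\|z-z'\|\ \ge\ -\frac{\|z-z'\|^2}{4R}.
\end{aligned}
$$
Together with (1), this gives
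$$\big(T_{\delta,z}(w)-T_{\delta,z'}(y)\big)^T(w-y)\ge-\frac{\delta\|z-z'\|^2}{4R}. \tag{7}$$
Since $\Omega$ has diameter $6R$, we also have
$$\big(T_{\delta,z}(w)-V(y)\big)^T(w-y)\ge-6\delta R. \tag{8}$$

For a convex body $K$, let $m_K$ and $\Sigma_K$ be the mean and covariance of the uniform distribution on $K$, and let $E_K(t)=m_K+t\Sigma_K^{1/2}\mathbb B$. We use two published facts.

- **(F1)** $E_K(1)\subset K\subset E_K(n+1)$ [18].
- **(F2)** A closed halfspace that meets $E_K(t)$ contains at least the fraction $1/e-t$ of the volume of $K$ [19].

The $2n$ *test points* of $K$ are
$$Y(K)=\{m_K\pm\tfrac18\Sigma_K^{1/2}e_i:\ 1\le i\le n\},$$
where $e_1,\dots,e_n$ is the standard basis. Their convex hull contains $E_K(1/(8\sqrt n))$, so (F1) yields
$$\operatorname{vol}(\operatorname{conv}Y(K))\ge(16n^2)^{-n}\operatorname{vol}K. \tag{9}$$

**Definition 1.** *Let $T$ be a map of the form (5) and let $\eta>0$. A point $\hat x$ is $\eta$-compatible with $T$ if $T(w)^T(\hat x-w)\le\eta$ for all $w\in\Omega$. A convex body $K\subset A+\rho\mathbb B$ is a cell for $(T,\eta)$ if*
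$$T(y)^T(y-w)\le34n\eta\qquad\text{for all }y\in Y(K),\ w\in K+\rho\mathbb B. \tag{10}$$

The following procedure produces cells. Let $N=\lceil10n\ln(2200n^3)\rceil$.

---

**Procedure Refine$(K,T,\eta)$**, where $T$ has level $\delta$.

**Step 1:** For each $y\in Y(K)$, evaluate $T$ at $y$ and at $h_y=y-\rho T(y)/\|T(y)\|$, taking $h_y=y$ if $T(y)=0$. For each of these points $w$, form
$$H_w=\{x:T(w)^T(x-w)\le2\eta\}.$$

**Step 2:** If every $H_w$ contains $E_K(1/4)$, go to Step 3. Otherwise choose an $H_w$ that does not, and replace $K$ by $K\cap H_w$. If this is the $N$th cut of the call, or $K$ now has empty interior, report *discard*. If not, return to Step 1.

**Step 3:** Choose $y_0\in Y(K)$, set $x=P_A(y_0)$, and check that
$$\max_{y\in Y(K)}\|T(y)\|\le4\eta/\rho,\qquad \|V(x)\|\le\delta+5\eta/\rho. \tag{11}$$
If (11) holds, return $K$ and the *witness* $x$. Otherwise *abort* the calling algorithm.

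---

The algorithm maintains an interval $[a,b]$ that contains $\delta_*$. It accepts an optional cap $\Delta$, which is needed only in Algorithm 2.

---

**Algorithm 1: Derivative-free least-residual method (DFLR).**

**Input:** $x_0$, $R$, $\rho\in(0,R]$, $\varepsilon>0$ and $\Delta\in[0,\infty]$. Put $\eta_j=4^j\varepsilon\rho/15$ for $j\ge0$.

**Step 1:** Let $G_0$ be the largest value of $\|V\|$ on $\{x_0\}\cup Y(A+\rho\mathbb B)$. Let $J\ge0$ be minimal with $\eta_J\ge16RG_0$. Set $K_J=A+\rho\mathbb B$, with witness $x_0$.

**Step 2:** For $j=J-1,\dots,0$, compute and store $K_j=\text{Refine}(K_{j+1},V,\eta_j)$, stopping at the first discard. If there is no discard, return the witness of $K_0$ and $a=0$. If the discard occurs at $j=j_0$, set $a=\eta_{j_0}/(4R)$. Let $x$ be whichever of $x_0$ and the witness of $K_{j_0+1}$ has the smaller residual, and set $b=\|V(x)\|$.

**Step 3:** If $b-a\le\varepsilon$, return $(x,a)$. If $a>\Delta$, stop without output. Otherwise set
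$$\gamma=(b-a)/3,\qquad\delta=a+\min\{a,\gamma\}.$$
Let $j_1$ be maximal with $5\eta_{j_1}\le\gamma\rho$, and let $j_2$ be minimal with $\eta_{j_2}\ge16\delta R$.

**Step 4:** For $j_1\le j\le j_2$, put $r_j=\sqrt{4R\eta_j/\delta}$. Choose a maximal set $Z_j\subset S$ with pairwise distances greater than $r_j/2$. For $j<j_2$, the *parent* of $z\in Z_j$ is a nearest point of $Z_{j+1}$.

For $j=j_2,\dots,j_1$ and each $z\in Z_j$, call $\text{Refine}(K,T_{\delta,z},\eta_j)$. Here $K=K_{j_2}$ if $j=j_2$, and otherwise $K$ is the body returned for the parent of $z$. Skip all descendants of a discarded call.

**Step 5:** If some call with $j=j_1$ returns, let $x$ be its witness and set $b=\|V(x)\|$. Otherwise set $a=\delta$. Go to Step 3.

---

**Remark 1.** *Call $\rho\in(0,R]$ admissible if*
$$15\rho\|V(x_0)\|\le\varepsilon R\quad\text{and}\quad \|V(x)-V(y)\|\le\varepsilon/15\ \text{ for all }x,y\in\Omega\text{ with }\|x-y\|\le\rho. \tag{12}$$
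*By uniform continuity on $\Omega$, every sufficiently small $\rho$ is admissible.*

**Remark 2.** *We count evaluations of $V$ and assume exact arithmetic. Operations on known sets, such as computing projections, means and covariances, are not counted. As in DFSR1, $V$ may be evaluated outside $A$. Here all evaluations lie in $A+2\rho\mathbb B\subset\Omega$.*

The first lemma shows that each call has a cost depending only on $n$, and that the limit of $N$ cuts never loses a compatible point.

**Lemma 1.** *Let $K'$ be a cell for $(T',\eta')$, where $\eta'\le4\eta$, and suppose that*
$$(T(w)-T'(y))^T(w-y)\ge-\eta\qquad\text{for all }w,y\in\Omega. \tag{13}$$
*Then $\mathrm{Refine}(K',T,\eta)$ has the following properties.*

*(a) It uses at most $4nN+1$ evaluations, and any body that it returns is a cell for $(T,\eta)$.*

*(b) If $\hat x\in K'$ is $\eta$-compatible with $T$, the call does not discard, and any body that it returns contains $\hat x$.*

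*(c) If $\rho$ is admissible, $\eta\ge\eta_0$, and the level of $T$ is at most $\|V(x_0)\|$, the call does not abort.*

**Proof.** (a) Step 1 is executed at most $N$ times, which gives the count. Suppose that $K$ is returned, and let $y\in Y(K)$. The set $H_y$ contains $E_K(1/4)$, and hence contains $y+\frac18\Sigma_K^{1/2}\mathbb B$. Therefore $\|\Sigma_K^{1/2}T(y)\|\le16\eta$. By (F1),
$$T(y)^T(y-w)\le16(n+2)\eta\qquad\text{for }w\in K.$$
By (11), enlarging $K$ to $K+\rho\mathbb B$ adds at most $4\eta$. Since $16n+36\le34n$, (10) follows.

(b) Every cut is taken at a point $w\in K'+\rho\mathbb B$. For $y\in Y(K')$, (13) and (10) give
$$T(w)^T(y-w)\le T'(y)^T(y-w)+\eta\le137n\eta.$$
Put $\theta=1/(137n)$ and
$$D=(1-\theta)\hat x+\theta\operatorname{conv}Y(K')\subset K'.$$
Every $x\in D$ satisfies $T(w)^T(x-w)\le(1-\theta)\eta+\eta\le2\eta$. So $D$ survives all the cuts, and $\hat x$ survives them by compatibility. By (9),
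$$\operatorname{vol}D\ge(2192n^3)^{-n}\operatorname{vol}K'.$$
By (F2), each cut removes at least the fraction $1/e-1/4>1/10$ of the current volume. After $N$ cuts, the volume would be at most
$$e^{-N/10}\operatorname{vol}K'\le(2200n^3)^{-n}\operatorname{vol}K'<\operatorname{vol}D.$$
Thus neither reason for discarding can occur.

(c) The map $x\mapsto(x-z)/\|x-z\|$ is $(1/R)$-Lipschitz on $\Omega$. Hence (12) gives
$$\|T(y)-T(h_y)\|\le\varepsilon/15+\delta\rho/R\le2\varepsilon/15\le2\eta/\rho.$$
At Step 3, each test point $y$ belongs to $H_{h_y}$. If $T(y)\ne0$, this says that $T(h_y)^TT(y)/\|T(y)\|\le2\eta/\rho$. Therefore $\|T(y)\|\le4\eta/\rho$. Finally $\|x-y_0\|\le\rho$, so
$$\|V(x)\|\le\|T(y_0)\|+\delta+\varepsilon/15\le\delta+5\eta/\rho.\qquad\square$$

We call one execution of Steps 4 and 5 a *round*.

**Lemma 2.** *Under Assumption 1, Algorithm 1 is well defined until it stops or aborts. Every call to Refine satisfies the general hypotheses of Lemma 1 and has level at most $\|V(x_0)\|$. At each visit to Step 3,*
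$$0<a<\delta_*\le b\le\min\{\|V(x_0)\|,\ 80aR/\rho\}. \tag{14}$$
*A round makes at most $4n\big(5120\,\delta R/(\gamma\rho)\big)^{(n-1)/2}$ calls.*

**Proof.** The body $K_J$ is a cell for $(V,\eta_J)$, because the left side of (10) is at most $6RG_0$. Its witness satisfies $\|V(x_0)\|\le5\eta_J/\rho$. In Step 2, condition (13) follows from (1), so each $K_j$ is a cell for $(V,\eta_j)$.

For $\hat x\in A$ and $w\in\Omega$, monotonicity gives
$$V(w)^T(\hat x-w)\le V(\hat x)^T(\hat x-w)\le4R\|V(\hat x)\|.$$
By Lemma 1(b), it follows that for $j\le J$,
$$4R\|V(\hat x)\|\le\eta_j\quad\Longrightarrow\quad\text{no discard occurs at an index}\ge j,\text{ and }\hat x\in K_j. \tag{15}$$
A discard at $j_0$ therefore proves that $\delta_*>\eta_{j_0}/(4R)=a$. Also $b\le5\eta_{j_0+1}/\rho=80aR/\rho$. So (14) holds at the first visit to Step 3.

Assume (14) at the start of a round. Since $\gamma>\varepsilon/3$, the index $j_1\ge0$ exists. Since $\eta_{j_0}/(4R)<\delta<b\le G_0$, we have $j_0<j_2\le J$. Thus $K_{j_2}$ is available and $\eta_{j_2}<64\delta R$. Moreover
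$$\eta_{j_1}\le b\rho/15\le16aR/3<16\delta R,$$
so $j_1<j_2$.

For calls with $j=j_2$, condition (13) follows from (8). By maximality, each point of $S$ is within $r_j/2$ of $Z_j$. Hence, for $j<j_2$, a pole in $Z_j$ is within $r_{j+1}/2=r_j$ of its parent. Condition (13) then follows from (7), because $\delta r_j^2/(4R)=\eta_j$.

If a call with $j=j_1$ returns, its witness $x\in A$ satisfies
$$\|V(x)\|\le\delta+\gamma\le a+2\gamma<b, \tag{16}$$
and (14) is preserved.

Suppose instead that no such call returns. We claim that $\delta_*>\delta$. If not, then $\delta_*\le\delta<b$. Since $A$ is compact and connected, there is $\hat x\in A$ with $\|V(\hat x)\|=\delta$. By (15), $\hat x\in K_{j_2}$.

Take $\hat z$ as in (6). Let $z_{j_1}\in Z_{j_1}$ be nearest to $\hat z$, and let $z_j\in Z_j$ be its ancestors. Induction gives $\|z_j-\hat z\|\le r_j$, since $r_j+r_j=r_{j+1}$. By (6) and (7), $\hat x$ is $\eta_j$-compatible with $T_{\delta,z_j}$ for every $j$. Applying Lemma 1(b) from $j_2$ down to $j_1$ shows that the call for $z_{j_1}$ returns. This contradiction proves the claim, and (14) is again preserved.

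It remains to count the poles. We have $r_j\le r_{j_2}<16R$. The balls of radius $r_j/4$ about the points of $Z_j$ are disjoint and lie in the shell with radii $4R\pm r_j/4$. Comparing volumes,
$$|Z_j|\le2n\Big(1+\frac{16R}{r_j}\Big)^{n-1}\le2n\Big(\frac{256\,\delta R}{\eta_j}\Big)^{(n-1)/2}.$$
The last bound at least halves when $j$ increases by one, and $\eta_{j_1}>\gamma\rho/20$. Summing over $j$ completes the proof. $\square$

**Theorem 1.** *Let Assumption 1 hold, let $x_0\in A\subset x_0+R\mathbb B$, and put $G=\max_\Omega\|V\|$. There is an absolute constant $C$ such that Algorithm 1 ends after at most*
$$Cn^2\ln n\left[\ln\Big(2+\frac{GR}{\varepsilon\rho}\Big)+n\Big(\frac{2^{15}\min\{\delta_*,\Delta\}\,R}{\varepsilon\rho}\Big)^{(n-1)/2}\right] \tag{17}$$
*evaluations. Any returned pair satisfies*
$$x\in A,\qquad 0\le a\le\delta_*\le\|V(x)\|\le a+\varepsilon. \tag{18}$$
*The algorithm does not abort if $\rho$ is admissible, and it is not stopped by the cap if $\Delta\ge\delta_*$.*

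**Proof.** A point returned in Step 2 has residual at most $5\eta_0/\rho=\varepsilon/3$, so (18) holds. For a point returned in Step 3, (18) follows from (14). The last sentence of the theorem follows from Lemma 1(c) and (14).

Step 2 makes at most $J$ calls, which accounts for the logarithm in (17). To count the other calls, put
$$\Phi=\frac{aR}{(b-a)\rho}.$$
By (16) and the choice of $\delta$, each round either multiplies $b-a$ by at most $2/3$ or doubles $a$. Also, $a$ never decreases and $b-a$ never increases. So each round multiplies $\Phi$ by at least $3/2$.

At the start of every round,
$$\Phi\le\frac{\min\{\delta_*,\Delta\}R}{\varepsilon\rho},\qquad\frac{\delta R}{\gamma\rho}\le6\Phi.$$
By Lemma 2, the round makes at most $4n(2^{15}\Phi)^{(n-1)/2}$ calls. There are finitely many rounds, and the sum of these bounds is at most $(1-\sqrt{2/3})^{-1}<6$ times the last one. Each call uses $O(n^2\ln n)$ evaluations, which proves (17). $\square$

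In particular, if $\varepsilon<\delta_*$, any returned $a$ is positive and certifies that (3) has no solution.

For Hölder maps, the relevant dimensionless quantity is
$$X(\delta)=\frac{\delta R}{\varepsilon}\Big(\frac L\varepsilon\Big)^{1/\nu},$$
which equals $\delta LR/\varepsilon^2$ when $\nu=1$.

**Corollary 1.** *In the setting of Theorem 1, suppose that (2) holds, $\delta_*\le LR^\nu$ and $\varepsilon\le LR^\nu/2$. With $\rho=(\varepsilon/(30L))^{1/\nu}$ and $\Delta=\infty$, Algorithm 1 returns a pair satisfying (18) after at most*
$$C_\nu n^2\ln n\Big[\ln(LR^\nu/\varepsilon)+n\big(C_\nu X(\delta_*)\big)^{(n-1)/2}\Big]$$
*evaluations, where $C_\nu$ depends only on $\nu$.*

**Proof.** We have $\rho\le R$, $\|V(x_0)\|\le2LR^\nu$ and $G\le5LR^\nu$. Hence
$$15\rho\|V(x_0)\|\le30LR^\nu\rho\le30LR\rho^\nu=\varepsilon R.$$
Also $L\rho^\nu\le\varepsilon/15$, so $\rho$ is admissible. Substitution in (17) gives the bound. $\square$

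We now allow $A$ to be unbounded and assume no knowledge of any constant of $V$. To *solve on* a compact convex set means to run Algorithm 1 on it with $\rho=R,R/2,R/4,\dots$ until a run does not abort. This process is finite by Remark 1 and Theorem 1.

The minimizers of (4) need not form a convex set, so convergence of the whole sequence requires a consistent way to break ties. List the closed unit lattice cubes $Q_1,Q_2,\dots$ by nondecreasing distance from $x_0$. These form generation $0$. Each cube has $2^n$ closed dyadic children, taken in a fixed order. Order the cubes of each generation lexicographically by their chains of ancestors.

---

**Algorithm 2: DFLR without parameters.**

**Input:** $x_0\in A$. For $k=1,2,\dots$, perform the following steps with $\varepsilon=2^{-k-1}$.

**Step 1:** Solve on $A\cap(x_0+k\mathbb B)$ with $R=k$ and $\Delta=\infty$. Call the result $(x_k',a_k)$.

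**Step 2:** Let $m_k\ge0$ be the largest integer with $m_k2^{nm_k}\le k$. For each cube $Q$ of generation $m_k$ that descends from one of $Q_1,\dots,Q_{m_k}$ and meets $A$, solve on $A\cap Q$. Use any starting point in $A\cap Q$, $R=\sqrt n$ and $\Delta=2a_k$.

**Step 3:** Let $x_k$ be the output of the first cube whose run returns a point with residual at most $a_k+2^{-k}$. If there is none, set $x_k=x_k'$.

---

**Theorem 2.** *Let Assumption 1 hold and let $A$ be nonempty, closed and convex. The sequence $\{x_k\}\subset A$ produced by Algorithm 2 satisfies $\|V(x_k)\|\to\delta_*$. If the infimum (4) is attained at some $\hat x$, then:*

*(a) $\{x_k\}$ converges to a minimizer of (4). In particular, it converges to a solution of (3) whenever (3) is solvable.*

*(b) $\|V(x_k)\|\le\delta_*+2^{-k}$ for all $k\ge\|\hat x-x_0\|$.*

*(c) If (2) also holds, each iteration $k\ge\|\hat x-x_0\|$ uses*
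$$O\Big(k^3+k\big(\delta_*\,k\,2^{(1+1/\nu)k}\big)^{(n-1)/2}\Big)$$
*evaluations, with a constant depending only on $n$, $\nu$, $L$ and $\|V(x_0)\|$.*

**Proof.** By (18) and Step 3,
$$\delta_*\le\|V(x_k)\|\le a_k+2^{-k}\le\min_{A\cap(x_0+k\mathbb B)}\|V\|+2^{-k}.$$
This proves the first assertion and (b).

(a) For $k\ge\|\hat x-x_0\|$, (18) gives $\delta_*-2^{-k-1}\le a_k\le\delta_*$. Hence $2a_k\ge\delta_*$ for all large $k$, whether $\delta_*$ is zero or positive.

Let $Q^{(m)}$ be the first cube of generation $m$ that contains a minimizer. These cubes are nested and the set of minimizers is closed. So they intersect in a single minimizer $\bar x$.

For large $k$, Step 2 treats the cube $Q^{(m_k)}$. Its run is not stopped by the cap, and it returns a point with residual at most
$$\delta_*+2^{-k-1}\le a_k+2^{-k}.$$
Thus $x_k$ comes from a cube that is not later than $Q^{(m_k)}$.

Fix $m$. Only finitely many cubes of generation $m$ precede $Q^{(m)}$. They are compact and contain no minimizer, so $\|V\|-\delta_*$ is bounded away from zero on their intersection with $A$. For large $k$ they do not contain $x_k$, and $m_k\ge m$. The selected cube must then descend from $Q^{(m)}$, so $\|x_k-\bar x\|\le2^{-m}\sqrt n$. Since $m$ was arbitrary, $x_k\to\bar x$.

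(c) Iteration $k$ solves on at most $k+1$ sets. Each has least residual or cap at most $2\delta_*$. All evaluations lie within distance $O(k)$ of $x_0$, so $G=O(k)$. By (12), $\rho$ is admissible once $R/\rho$ exceeds a number of order $k2^{k/\nu}$.

Each solve therefore has $O(k)$ runs, and in each run the logarithm in (17) is $O(k)$. The second terms in (17) grow geometrically over these runs, and in the last run $R/(\varepsilon\rho)=O(k2^{(1+1/\nu)k})$. Summing gives the bound. $\square$

## 3. Lower Bounds on the Number of Evaluations

We now show that Corollary 1 is sharp. The proof uses the classical device of hiding a bump [13]. The work lies in making the bump narrow while keeping the map monotone.

Write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$, and take
$$A=\{(y,0):\|y\|\le R\},\qquad x_0=0.$$
A method may know all the parameters and may evaluate $V$ anywhere in $\mathbb R^n$.

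**Theorem 3.** *Let $0\le\delta\le LR^\nu/4$ and $0<\varepsilon\le LR^\nu/64$. Consider a possibly randomized method that makes at most $q$ evaluations. Suppose that, for every $V$ satisfying (1), (2) and $\delta_*\le\delta$, it returns $x\in A$ with $\|V(x)\|\le\delta_*+\varepsilon$ with probability at least $2/3$. Then*
$$q\ge\max\Big\{\log_2\frac{LR^\nu}{24\varepsilon},\ \frac13\big(c_\nu X(\delta)\big)^{(n-1)/2}\Big\},\qquad c_\nu=\frac1{6144\cdot64^{1/\nu}}.$$
*This remains true if only gradients of convex functions are allowed as $V$.*

**Proof.** Let $\operatorname{clip}(s)=\max\{-1,\min\{s,1\}\}$.

*The logarithmic bound.* Put $\sigma=(4\varepsilon/L)^{1/\nu}$. Choose $M=\lfloor R/\sigma\rfloor\ge LR^\nu/(8\varepsilon)$ disjoint open intervals of length $2\sigma$ in $[-R,R]$, with midpoints $s_i$. The maps
$$V_i(x)=2\varepsilon\operatorname{clip}\big((e_1^Tx-s_i)/\sigma\big)\,e_1$$
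are gradients of convex functions, satisfy (2), and have $\delta_*=0$. A successful output for $V_i$ has its first coordinate in the $i$th interval. Outside that interval, the only possible answers are $\pm2\varepsilon e_1$.

Fix the random choices of the method. The binary decision tree for these two answers contains fewer than $2^{q+1}$ query and output points. Each point hits at most one interval, so the method succeeds for fewer than $2^{q+1}$ indices $i$. Averaging gives $2^{q+1}\ge2M/3$, which proves the first bound. In particular $q\ge1$, so for the second bound we may assume $c_\nu X(\delta)\ge1$.

*The hard maps.* Put
$$E=2\varepsilon,\qquad\rho=(32E/L)^{1/\nu}\le R,\qquad r^2=192E\rho R/\delta.$$
Then
$$\frac E\rho=\frac{L\rho^{\nu-1}}{32}\ge\frac{\delta}{8R},\qquad r^2\ge24\rho^2,\qquad\Big(\frac R{4r}\Big)^2=c_\nu X(\delta)\ge1. \tag{19}$$
Take a maximal $2r$-separated set $\{y_1,\dots,y_M\}$ in the ball of radius $R/2$ in $\mathbb R^{n-1}$. By volume, $M\ge(R/(4r))^{n-1}$. Define
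$$\varphi_i(y)=\big(1-\|y-y_i\|^2/r^2\big)_+^2,\qquad\chi(s)=s(1-|s|)_+^2,$$
and let $g$ be a primitive of $1+6\operatorname{clip}(s)$. These functions have Lipschitz derivatives, and almost everywhere
$$\|\nabla\varphi_i\|\le2/r,\quad\|\nabla^2\varphi_i\|\le8/r^2,\quad|\chi|,|\chi'|\le1,\quad|\chi''|\le4.$$
With $p=(0,-2R)$, let $V_i=U+W_i$, where
$$U(x)=\delta P_{\mathbb B}\Big(\frac{x-p}R\Big),\qquad W_i(y,t)=E\rho\,\nabla\big[g(t/\rho)-\varphi_i(y)\chi(t/\rho)\big].$$
The map $U$ is the gradient of a convex Huber function, so $V_i$ is a Lipschitz gradient map.

*Monotonicity.* It suffices to show that the Jacobian of $V_i$ is positive semidefinite almost everywhere. Outside the region $\{\|y-y_i\|\le r,\ |t|\le\rho\}$, this follows from the monotonicity of $U$ and the convexity of $g$.

In the interior of that region, $R<\|x-p\|\le4R$, and $x-p$ is parallel to a vector $(w,1)$ with $\|w\|\le1$. Let $d=(\xi,\beta)$, and let $d_\perp$ be its component orthogonal to $(w,1)$. The linear map $(\xi,\beta)\mapsto\xi-\beta w$ vanishes on $(w,1)$ and has norm at most $\sqrt2$. Therefore
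$$\|d_\perp\|^2\ge\tfrac12\|\xi-\beta w\|^2\ge\tfrac14\|\xi\|^2-\tfrac12\beta^2,$$
and
$$d^TU'(x)d=\frac{\delta\|d_\perp\|^2}{\|x-p\|}\ge\frac\delta{16R}\|\xi\|^2-\frac\delta{8R}\beta^2.$$
Since $g''=6$ there,
$$d^TW_i'(x)d\ge\frac{2E}\rho\beta^2-\frac{4E}r\|\xi\||\beta|-\frac{8E\rho}{r^2}\|\xi\|^2\ge\frac E\rho\beta^2-\frac{12E\rho}{r^2}\|\xi\|^2.$$
The sum of the last two bounds is nonnegative, by (19) and the definition of $r$.

*Hölder continuity.* The inequality $r^2\ge24\rho^2$ gives
$$\|W_i'\|\le\frac{10E}\rho+\frac{2E}r+\frac{8E\rho}{r^2}\le\frac{11E}\rho,\qquad\|W_i-Ee_n\|\le8E.$$
For two points at distance $s$, the values of $V_i$ thus differ by at most
$$\min\{\delta s/R,\,2\delta\}+\min\{11Es/\rho,\,16E\}\le2\delta(s/R)^\nu+16E(s/\rho)^\nu\le Ls^\nu.$$

*The hidden minimizer.* For $x\in A$, put $u=(x-p)/\|x-p\|$. Then $u^Te_n\ge2/\sqrt5$ and
$$V_i(x)=\delta u+E(1-\varphi_i(y))e_n.$$
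Consequently
$$\|V_i(x)\|\ge u^TV_i(x)\ge\delta+\frac{4\varepsilon}{\sqrt5}(1-\varphi_i(y)).$$
So $\delta_*=\delta$, attained at $(y_i,0)$, and every successful output lies in the cylinder $\{\|y-y_i\|<r\}$.

These $M$ cylinders are disjoint. Outside its own cylinder, each $V_i$ equals the same map, obtained by replacing $\varphi_i$ with $0$. Fix the random choices of the method and run it on this common map for at most $q$ evaluations. Its queries and output meet at most $q+1$ cylinders. For every other $i$, the run on $V_i$ is identical and fails. Averaging gives $q+1\ge2M/3$. Since $q\ge1$, we obtain $q\ge M/3$, and (19) completes the proof. $\square$

**Corollary 2.** *Let $0\le\delta\le LR^\nu/4$ and $0<\varepsilon\le LR^\nu/64$. Consider problems satisfying (1), (2), $x_0\in A\subset x_0+R\mathbb B$ and $\delta_*\le\delta$, with $L$, $\nu$ and $R$ known. For fixed $n\ge2$ and $\nu$, the deterministic and randomized evaluation complexities of finding $x\in A$ with $\|V(x)\|\le\delta_*+\varepsilon$ are both*
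$$\Theta\big(\ln(LR^\nu/\varepsilon)+X(\delta)^{(n-1)/2}\big).$$
*Moreover, in every dimension $n\ge2$:*

- *if $X(\delta)\le1/(4C_\nu)$, then $O_\nu(n^2\ln n\,\ln(LR^\nu/\varepsilon))$ evaluations suffice;*
- *if $X(\delta)\ge4/c_\nu$, then at least $2^{n-1}/3$ evaluations are necessary.*

**Proof.** Combine Corollary 1 and Theorem 3, and note that $n2^{-(n-1)}\le1$. $\square$

## 4. Application to the DFSR1 Direction

For Lipschitz maps, Corollary 2 places the boundary of polynomial complexity at accuracies of order $\sqrt{\delta_*LR}$. We show that a matrix-free method reaches this order. It uses the direction of Awwal et al. [2] and the projection step of [1], with a different line search. The proof is a perturbation of the usual Fejér argument.

Fix $c\in(0,1]$ and $t>0$, and write $V_k=V(x_k)$. Stop if $V_k=0$. Put
$$s=x_k-x_{k-1},\quad\bar y=V_k-V_{k-1}+ts,\quad\bar u=s-\bar y,\quad m=\max\{\bar y^Ts,\|\bar y\|^2\}.$$
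The DFSR1 direction is
$$p_k=-\max\Big\{c-\frac{(\bar u^TV_k)^2}{m\|V_k\|^2},\ \frac{\|s\|^2}{\bar y^Ts}\Big\}V_k-\frac{\bar u^TV_k}m\,\bar u.$$
We take $p_k=-V_k$ if $k=0$ or $s=0$. The second case can occur when (3) is unsolvable.

By (1), $\bar y^Ts\ge t\|s\|^2$, and hence $\|\bar u\|\le(1+1/t)\|\bar y\|$. With $\Gamma=2(1+1/t)^2$, it follows that
$$V_k^Tp_k\le-c\|V_k\|^2,\qquad\|p_k\|\le\Gamma\|V_k\|. \tag{20}$$
Let $\tau_k$ be the first of $1,\frac12,\frac14,\dots$ for which $h_k=x_k+\tau_kp_k$ satisfies
$$\|V(h_k)-V_k\|\le\frac c{2\Gamma}\|V_k\|. \tag{21}$$
Then set
$$\beta_k=V(h_k)^T(x_k-h_k),\qquad x_{k+1}=P_A\Big(x_k-\frac{\beta_k}{\|V(h_k)\|^2}V(h_k)\Big).$$

**Proposition 1.** *Let $V$ be monotone and $L$-Lipschitz with $L\ge1$, let $A$ be closed and convex, and let $x_0,\hat x\in A$. Put $\delta=\|V(\hat x)\|$ and let $R\ge\|x_0-\hat x\|$. Unless the iteration stops at a solution, for every $K\ge1$,*
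$$\min_{k<K}\|V(x_k)\|\le C\Big(\delta+\sqrt{\delta LR}+\frac{LR}{\sqrt K}\Big),$$
*where $C$ depends only on $c$ and $t$.*

**Proof.** From (20), (21) and Lipschitz continuity,
$$\tau_k\ge\frac c{4\Gamma^2L},\qquad\beta_k\ge\frac c2\tau_k\|V_k\|^2,\qquad\|V(h_k)\|\le2\|V_k\|.$$
Monotonicity gives $V(h_k)^T(h_k-\hat x)\ge-\delta\|h_k-\hat x\|$. Since $P_A$ is nonexpansive,
$$\|x_{k+1}-\hat x\|^2\le\|x_k-\hat x\|^2-\frac{\beta_k\big(\beta_k-2\delta\|h_k-\hat x\|\big)}{\|V(h_k)\|^2}.$$

We may assume that $\|V_k\|\ge(16\Gamma/c)(\delta+\sqrt{\delta LR})$ for all $k<K$, since otherwise the claim holds. If $\|x_k-\hat x\|\le R$, then
$$2\delta\|h_k-\hat x\|\le2\delta R+2\delta\tau_k\Gamma\|V_k\|\le\frac c4\tau_k\|V_k\|^2\le\frac{\beta_k}2.$$
Therefore
$$\|x_{k+1}-\hat x\|^2\le\|x_k-\hat x\|^2-\frac{c^4\|V_k\|^2}{512\,\Gamma^4L^2}.$$
By induction this holds for all $k<K$, and summation proves the claim. $\square$

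Conversely, let $0<\delta\le LR/4$, and apply Theorem 3 with $\nu=1$ and $\varepsilon=\frac12\sqrt{c_1\delta LR}$. No method with fewer than $2^{n-1}/3$ evaluations can guarantee a residual of at most $\delta_*+\varepsilon$ on all problems with $\delta_*\le\delta$. So the square-root term in Proposition 1 is unavoidable in any guarantee whose cost does not depend on the dimension.

## 5. Conclusions

Of the three hypotheses in the convergence theorem of [2], namely solvability, Lipschitz continuity and monotonicity, DFLR keeps only monotonicity and plain continuity. Its iterates converge to a least-residual point whenever one exists. For Hölder maps on compact sets, in the parameter range of Corollary 2, the evaluation count of Algorithm 1 is optimal in every fixed dimension.

DFLR is designed to save evaluations, and its auxiliary geometric computations make it unsuitable for very large problems. No numerical experiments are reported here. For large problems, Proposition 1 gives a matrix-free alternative that reaches the best order of residual obtainable without exponentially many evaluations. The exact polynomial dependence on $n$, and the gap between the constants $c_\nu$ and $C_\nu$, are not settled by our results.
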